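\documentclass[a4paper]{article}
\usepackage{microtype}
\usepackage{xspace,url}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\etal}{\emph{et al.}\xspace}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\title{On the Cost of Nesting in the Workflow Satisfiability Problem with Class-Independent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{workflow satisfiability problem} (WSP) asks whether the $k$ steps of a workflow can be assigned to authorized users so that given constraints hold.
Class-independent constraints refer to a partition of the users into groups, but not to the names of the groups, and $r$ nested partitions model an organization with $r$ levels.
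Crampton, Gagarin, Gutin, Jones and Wahlstr\"om solved WSP with such constraints, each checkable in polynomial time, in time $O^*(((r+1)k)^k)$.

We show that for every fixed $\varepsilon>0$ the same problem can be solved in time $O^*(B_k\,(c\log\log k)^k\,r^{\varepsilon k})$, and hence in time $O^*(k!\,r^{\varepsilon k})$.
Here $B_k$ is the $k$th Bell number, and both $c$ and the hidden polynomial depend on $\varepsilon$.
The proof uses a recent algorithm of Gaspers for sparse constraint satisfaction.
Without that algorithm, we obtain the same bound when $r$ is polylogarithmic in $k$, time $O^*((2k\sqrt r)^k)$ for all $r$, and time $O^*(B_k2^{O(k/\log k)})$ for $r=2$.
In the other direction, $B_k$ constraint checks are necessary if constraints are black boxes, and the factor $r^{\varepsilon k}$ cannot be replaced by $r^{o(k)}$ (with effective little-$o$) unless $\mathrm{FPT}=\mathrm{W[1]}$.
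\end{abstract}

\section{Introduction}

A business process, such as the handling of an insurance claim, consists of steps that must be carried out by members of an organization.
Each user is authorized for some of the steps, and further rules restrict the combinations of users that may take part.
For instance, the person who assesses a claim may be barred from approving it, and the audit may have to be done in another department.
The {\sc Workflow Satisfiability Problem} (WSP) asks whether some assignment of users to steps respects all authorizations and all such \emph{constraints}.

WSP is NP-hard, but the number $k$ of steps tends to be much smaller than the number $n$ of users.
Wang and Li~\cite{WaLi10} therefore began the search for types of constraints that make WSP \emph{fixed-parameter tractable} (FPT) with parameter $k$.
Cohen \etal~\cite{CoCrGaGuJo14} showed that all \emph{user-independent} (UI) constraints have this property.
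Such a constraint depends only on which steps share a user.
It is enough to examine each partition of the steps once, and this takes time $O^*(B_k)$, where $B_k=(\Theta(k/\log k))^k$ is the $k$th Bell number~\cite{KaGaGu,KaGu}.\footnote{Logarithms are binary. The notation $O^*$ omits a factor polynomial in the input size. When a statement fixes a constant such as $\varepsilon$, the polynomial may depend on that constant.}

Rules about departments or divisions are not UI.
Crampton, Gutin and Yeo~\cite{CrGuYe13} modelled them by nested equivalence relations on the users, and gave an $O^*(3^k)$-time algorithm for certain simple constraints of this kind.
Crampton, Gagarin, Gutin, Jones and Wahlstr\"om~\cite{CI,CIjournal} then introduced the much wider family of \emph{class-independent} (CI) constraints.
Their main theorem~\cite[Theorem~3]{CI} solves WSP with nested CI constraints in $r$ levels in time
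\[
 O^*\bigl(2^{k\log k+k\log(r+1)}\bigr),
\]
by listing the nested partitions of the steps.
We know of no better bound in the literature.
For $r=k$, say, it is roughly the square of the bound for UI constraints.

Lower bounds for UI constraints were proved under the Exponential Time Hypothesis (ETH)~\cite{CoCrGaGuJo14} and its strong form~\cite{GuWa16}.
Two preprints of October 2026~\cite{Claude26,OpenAI26} refute these hypotheses, and Gaspers~\cite{Ga26} has extended the new algorithms to sparse constraint satisfaction problems with large domains.
His theorem does not directly improve the bound above, since a CI constraint may involve all the steps and there may be such a constraint on every level.

In this paper, we show that almost all of the cost of nesting can be avoided.
Our main result (Theorem~\ref{thm:main}) is that, for every fixed $\varepsilon>0$, WSP with nested CI constraints can be solved in time
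\[
 O^*\bigl(B_k\,(c\log\log k)^k\,r^{\varepsilon k}\bigr)
 \;=\;O^*\bigl(2^{k\log k-(1-o(1))k\log\log k+\varepsilon k\log r}\bigr),
\]
where $c$ depends only on $\varepsilon$.
As in~\cite{CI}, authorizations are arbitrary, and the only assumption on the CI constraints is that they can be checked in polynomial time.
In particular, time $O^*(2^{(1+\varepsilon)k\log k})$ suffices whenever $r$ is bounded by a polynomial in $k$; the earlier bound gives this for every $\varepsilon$ only when $r=k^{o(1)}$.

The result combines two algorithms.
The first, meant for deep hierarchies, reduces WSP to instances to which Gaspers's theorem does apply.
The second, meant for shallow hierarchies, is an elementary dynamic program that does not rely on the recent preprints.
By itself it gives the displayed bound for polylogarithmic $r$, and time $O^*((2k\sqrt r)^k)$ for all $r$.
For the principal case of~\cite{CI}, namely UI constraints together with one level of CI constraints, a variant of it lowers the running time from $O^*((3k)^k)$ to $O^*(B_k2^{O(k/\log k)})$.

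Our last contribution concerns the limits of such improvements.
We prove that the problem is W[1]-hard when $k$ is the only parameter, and that $r^{\varepsilon k}$ cannot be replaced by $r^{o(k)}$, with effective little-$o$, unless $\mathrm{FPT}=\mathrm{W[1]}$.
Separately, the factor $B_k$ is unavoidable for algorithms that treat constraints as black boxes, as ours and that of~\cite{CI} do.

Section~\ref{sec:wsp} defines the problem.
Sections~\ref{sec:patterns} and~\ref{sec:real} introduce the patterns we use and show how to test them against the authorizations.
The two algorithms are given in Sections~\ref{sec:deep} and~\ref{sec:shallow} and combined in Section~\ref{sec:main}.
Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:con} lists what remains open.

\section{Workflow Satisfiability}\label{sec:wsp}

We use the model of~\cite{CI}, and write $[m]=\{1,\dots,m\}$.

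\subsection{The Problem}

A workflow has a set $S=\{s_1,\dots,s_k\}$ of \emph{steps}, a set $U$ of $n$ \emph{users}, an \emph{authorization list} $A(u)\subseteq S$ for each user $u$, and a set $C$ of constraints.
A \emph{partial plan} is a function $\pi:T\to U$ with $T\subseteq S$, and it is a \emph{plan} if $T=S$.
It is \emph{authorized} if $s\in A(\pi(s))$ for all $s\in T$.
A \emph{constraint} is a pair $(T,\Theta)$, where $T\subseteq S$ is its \emph{scope} and $\Theta$ is an implicitly given set of functions from $T$ to $U$.
A plan $\pi$ satisfies it if $\pi|_T\in\Theta$.
An authorized plan that satisfies all constraints is \emph{valid}, and WSP asks whether a valid plan exists.

Let $N$ be the input size.
Throughout, we assume that one can test in time polynomial in $N$ whether a plan satisfies a constraint.
We also assume $k\ge4$, since otherwise all plans can be tried.
Our algorithms are deterministic and are stated for the decision problem.
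A valid plan can be found with at most $kn$ further calls, by withdrawing each authorization in turn if the instance stays satisfiable without it.

\subsection{Constraints using Nested Equivalence Relations}

Let $\sim$ be an equivalence relation on $U$.
A constraint $(T,\Theta)$ is \emph{class-independent (CI) for $\sim$} if the following holds for every $\theta\in\Theta$ and every permutation $\phi$ of the classes of $\sim$: each function that sends every $s\in T$ into the image under $\phi$ of the class of $\theta(s)$ also belongs to $\Theta$.
The UI constraints are those that are CI for equality.

An instance of WSP \emph{with nested CI constraints in $r$ levels} also lists equivalence relations $\sim_1,\dots,\sim_r$ on $U$, each refining the one before, so that $k,n,r\le N$.
Its constraints are given as $C=C_1\cup\dots\cup C_r$, where those in $C_q$ are CI for $\sim_q$.
As in~\cite{CI}, we take $\sim_r$ to be equality (otherwise one level is added), and we let $\sim_0$ be the relation with the single class $U$.

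For a partial plan $\pi:T\to U$ and $0\le q\le r$, let $P_q(\pi)$ be the partition of $T$ in which $s$ and $s'$ share a block if and only if $\pi(s)\sim_q\pi(s')$.
By convention, $P_{r+1}(\pi)$ is the partition of $T$ into singletons.

\begin{example}\label{ex:one}
Let $U=[6]$ and $r=3$.
Let the classes of $\sim_1$ be $\{1,2,3,4\}$ and $\{5,6\}$, and let those of $\sim_2$ be $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$.
If $\pi$ sends $s_1,s_2,s_3,s_4$ to $3,1,5,2$, respectively, then $P_1(\pi)=\{\{s_1,s_2,s_4\},\{s_3\}\}$ and $P_2(\pi)=\{\{s_2,s_4\},\{s_1\},\{s_3\}\}$.
\end{example}

For $q\in[r]$, call a partition $P$ of $S$ \emph{$q$-eligible} if some plan $\pi$ with $P_q(\pi)=P$, authorized or not, satisfies $C_q$.
The next fact is from~\cite[Section~3]{CI}.

\begin{proposition}\label{prop:elig}
A plan $\pi$ satisfies $C_q$ if and only if $P_q(\pi)$ is $q$-eligible.
Whether a partition is $q$-eligible can be decided in polynomial time.
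\end{proposition}
\begin{proof}
If $P_q(\pi)=P_q(\pi')$, then sending the class of $\pi(s)$ to the class of $\pi'(s)$, for every $s$, is a well-defined injection.
It extends to a permutation of all classes of $\sim_q$, so $\pi$ and $\pi'$ satisfy the same constraints of $C_q$.
To test $P$, reject it if it has more blocks than $\sim_q$ has classes.
Otherwise send its blocks into distinct classes and check the resulting plan.
\end{proof}

\section{Plans and Patterns}\label{sec:patterns}

We describe plans in two ways, one for each algorithm.

\subsection{Linear Patterns}

Since the relations are nested, we can order the users so that every class of every relation is an interval.
From now on, $U=[n]$ is ordered in this way.
For users $u$ and $v$, let $d(u,v)$ be the largest $q\in\{0,\dots,r\}$ with $u\sim_q v$.

\begin{definition}
A \emph{linear pattern} is a pair $(\sigma,\ell)$, where $\sigma=(\sigma_1,\dots,\sigma_k)$ is an ordering of $S$ and $\ell\in\{0,\dots,r\}^{k-1}$.
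It is a linear pattern \emph{for} a plan $\pi$ if $\pi(\sigma_1)\le\dots\le\pi(\sigma_k)$ and $\ell_i=d(\pi(\sigma_i),\pi(\sigma_{i+1}))$ for all $i\in[k-1]$.
\end{definition}

Every plan has a linear pattern, obtained by sorting.
This is the familiar description of a tree by its sorted leaves and the longest common prefixes of neighbours, as used with suffix arrays~\cite{MaMy93}.
For $I\subseteq[k-1]$, let $\sigma[I]$ be the partition of $S$ obtained by cutting $\sigma$ between $\sigma_i$ and $\sigma_{i+1}$ for every $i\in I$.

\begin{proposition}\label{prop:linear}
If $(\sigma,\ell)$ is a linear pattern for $\pi$, then $P_q(\pi)=\sigma[\{i:\ell_i<q\}]$ for every $q\in[r]$.
\end{proposition}
\begin{proof}
The classes of $\sim_q$ are intervals, so each block of $P_q(\pi)$ consists of consecutive members of $\sigma$.
The steps $\sigma_i$ and $\sigma_{i+1}$ share a block exactly when $\ell_i\ge q$.
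\end{proof}

The plan in Example~\ref{ex:one} has $\sigma=(s_2,s_4,s_1,s_3)$ and $\ell=(2,1,0)$, with $P_1(\pi)=\sigma[\{3\}]$ and $P_2(\pi)=\sigma[\{2,3\}]$.

\subsection{Tails}

The second description keeps only the levels below a given level $q$.

\begin{definition}
Let $0\le q\le r$ and $R\subseteq S$.
A \emph{$q$-tail} on $R$ is a sequence $F=(P_{q+1},\dots,P_{r+1})$ of partitions of $R$, each refining the one before, in which $P_{r+1}$ consists of singletons.
Its \emph{components} are the blocks of $P_{q+1}$, and its \emph{rank} is $\rho(F)=|R|-|P_{q+1}|$.
The \emph{leader} of a component is its first step in the order $s_1,\dots,s_k$.
\end{definition}

If $T$ is a union of components, then the restrictions $F|_T$ and $F|_{R\setminus T}$ are $q$-tails whose ranks add up to $\rho(F)$.

\begin{lemma}\label{lem:tails}
Given $q$, $R$ and a set of $|R|-\rho$ leaders, there are at most $(kr)^\rho$ $q$-tails on $R$ with these leaders, and they can be listed in time $O^*((kr)^\rho)$.
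\end{lemma}
\begin{proof}
For each step $s\in R$ that is not a leader, record the largest $p$ such that $s$ shares a block of $P_p$ with an earlier step, together with one such step $s'$.
Then $q<p\le r$, so there are at most $kr$ possible records for $s$.
The tail can be rebuilt by inserting the steps in order.
A leader starts a new block on every level.
A step with record $(p,s')$ joins the block of $s'$ on levels $q+1,\dots,p$ and starts a new block on the remaining levels.
\end{proof}

We will compare our bounds with the number $B_k$ of partitions of $S$ by means of the estimates
\begin{equation}\label{eq:bell}
 \frac1k\Bigl(\frac{k}{2\log k}\Bigr)^k\;\le\;B_k\;\le\;\Bigl(\frac{2k}{\log k}\Bigr)^k .
\end{equation}
For the first, let $t=\lceil k/\log k\rceil$.
There are $t^{k-t}$ partitions into $t$ blocks that separate $s_1,\dots,s_t$, and $t^t\le k^t\le k2^k$.
The second follows from the inequality $B_k<(0.792k/\ln(k+1))^k$ of Berend and Tassa~\cite{BeTa10}.

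\section{Checking Realizability}\label{sec:real}

Both kinds of pattern can be tested against the authorizations in polynomial time.
For linear patterns, we need to do this one segment at a time.

\begin{definition}
Let $\sigma$ be an ordering of $S$, let $1\le a\le b\le k$, and let $v,v'\in U$.
Values $\ell_a,\dots,\ell_{b-1}$ are \emph{realizable from $v$ to $v'$} if there are users $v=u_a\le u_{a+1}\le\dots\le u_b=v'$ such that $\sigma_i\in A(u_i)$ for $a\le i\le b$ and $d(u_i,u_{i+1})=\ell_i$ for $a\le i<b$.
\end{definition}

\begin{lemma}\label{lem:segment}
Realizability from $v$ to $v'$ can be decided in polynomial time.
\end{lemma}
\begin{proof}
Form a digraph on the pairs $(i,u)$ with $a\le i\le b$ and $\sigma_i\in A(u)$.
Put an arc from $(i,u)$ to $(i+1,u')$ if $u\le u'$ and $d(u,u')=\ell_i$.
The required sequences are the paths from $(a,v)$ to $(b,v')$.
\end{proof}

\begin{definition}
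Let $F=(P_{q+1},\dots,P_{r+1})$ be a $q$-tail on a nonempty set $T$, and let $W$ be a class of $\sim_q$.
A \emph{realization of $F$ in $W$} is an authorized partial plan $\pi:T\to W$ with $P_p(\pi)=P_p$ for all $p>q$.
\end{definition}

The next lemma is the matching procedure of~\cite[Section~6.2]{CI}.
We recall the argument because we need the time to be polynomial in $r$ as well.

\begin{lemma}\label{lem:matching}
Whether $F$ has a realization in $W$ can be decided in polynomial time.
\end{lemma}
\begin{proof}
Put $P_q=\{T\}$.
For $q\le p\le r$, say that a block $X$ of $P_p$ \emph{fits} a class $Y$ of $\sim_p$ if the restriction of $(P_{p+1},\dots,P_{r+1})$ to $X$ has a realization in $Y$.
For $p=r$ we have $Y=\{u\}$, and $X$ fits $Y$ if and only if $X\subseteq A(u)$.
For $p<r$, $X$ fits $Y$ if and only if the blocks of $P_{p+1}$ inside $X$ can be matched to distinct classes of $\sim_{p+1}$ inside $Y$ that they fit.
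We tabulate the answers for $p=r,\dots,q$, solving at most $rkn$ bipartite matching problems.
\end{proof}

\section{FPT Algorithm for Deep Hierarchies}\label{sec:deep}

There are $k!\,(r+1)^{k-1}$ linear patterns.
We will list the orderings $\sigma$, but not the vectors $\ell$.
Authorizations link entries of $\ell$ that are close in \emph{position}, while the constraints, after some guessing, link entries that are close in \emph{value}.
We therefore group the entries in both ways, and obtain a constraint satisfaction problem (CSP) in which every variable occurs only twice.

\subsection{Sparse Constraint Satisfaction}

To avoid confusion with workflow constraints, we call the constraints of a CSP \emph{tests}.
A CSP over a commutative ring has variables with finite domains, and tests, each of which maps the assignments of some set of variables (its scope) into the ring.
Its \emph{partition function} is the sum, over all assignments of the variables, of the product of the values of the tests.
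The \emph{width} of a test is the logarithm of the number of assignments of its scope.
In the following result, a ring operation and an evaluation of a test each count as one operation, and reading the input is not counted.

\begin{theorem}[Gaspers {\cite[Theorems~1 and~27]{Ga26}}]\label{thm:gaspers}
Consider CSPs over a commutative ring whose tests have widths that are at most $\beta$ and sum to $L$.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is a constant $\gamma\ge1$ such that the partition function can be computed deterministically with $2^{\gamma\beta+\delta L}$ operations.
\item[(ii)] The partition function can be computed deterministically with $2^{O(L/\sqrt{\log(2+L/\beta)})}$ operations.
\end{enumerate}
\end{theorem}

Our tests take values $0$ and $1$ and can be evaluated in polynomial time.
We work modulo the least power of two that exceeds the number of assignments.
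Each operation then takes polynomial time, and the partition function is nonzero exactly when some assignment passes all tests.

\subsection{Segments and Bands}

Fix an integer $g\ge1$.
Let $w=\lceil(k-1)/g\rceil$, and let $a_j=\min\{k,1+jw\}$ for $0\le j\le g$, so that $a_0=1$ and $a_g=k$.
The \emph{segments} $J_j=\{i:a_{j-1}\le i<a_j\}$, $j\in[g]$, are disjoint, cover $[k-1]$, and have size at most $w$.

\begin{definition}
A \emph{frame} $\Phi$ consists of
\begin{itemize}
\item an ordering $\sigma$ of $S$;
\item users $v_0,\dots,v_g$;
\item integers $0=h_0\le h_1\le\dots\le h_g=r$; and
\item disjoint, possibly empty sets $I_1,\dots,I_g$, called \emph{bands}, that cover $[k-1]$ and have size at most $w$.
\end{itemize}
\end{definition}

There are at most $k!\,g^k(n(r+1))^{g+1}$ frames.

\begin{definition}
For a frame $\Phi$, the CSP $\Gamma_\Phi$ has variables $\ell_1,\dots,\ell_{k-1}$ with domain $\{0,\dots,r\}$, and two tests for each $j\in[g]$.
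\begin{itemize}
\item The $j$th \emph{segment test} has scope $\{\ell_i:i\in J_j\}$.
It requires these values to be realizable from $v_{j-1}$ to $v_j$ (with $a=a_{j-1}$ and $b=a_j$).
\item The $j$th \emph{band test} has scope $\{\ell_i:i\in I_j\}$.
It requires that $h_{j-1}\le\ell_i\le h_j$ for all $i\in I_j$, and that the partition
\[
 \sigma\bigl[I_1\cup\dots\cup I_{j-1}\cup\{i\in I_j:\ell_i<q\}\bigr]
\]
is $q$-eligible for every $q$ with $h_{j-1}<q\le h_j$.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:segment} and Proposition~\ref{prop:elig}, each test can be evaluated in polynomial time.

\begin{lemma}\label{lem:frame}
The workflow has a valid plan if and only if $\Gamma_\Phi$ is satisfiable for some frame $\Phi$.
\end{lemma}
\begin{proof}
We begin with an observation.
Suppose that $h_{j-1}\le\ell_i\le h_j$ for all $j\in[g]$ and $i\in I_j$.
Then
\begin{equation}\label{eq:band}
 \{i\in[k-1]:\ell_i<q\}=I_1\cup\dots\cup I_{j-1}\cup\{i\in I_j:\ell_i<q\}
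\end{equation}
whenever $h_{j-1}<q\le h_j$.
Indeed, an index in an earlier band has $\ell_i\le h_{j-1}<q$, and an index in a later band has $\ell_i\ge h_j\ge q$.

Let $\ell$ satisfy $\Gamma_\Phi$.
The sequences of users supplied by consecutive segment tests agree at their common end $v_j$.
They therefore combine into a sequence $u_1\le\dots\le u_k$, and $\pi(\sigma_i)=u_i$ defines an authorized plan with linear pattern $(\sigma,\ell)$.
Every $q\in[r]$ satisfies $h_{j-1}<q\le h_j$ for some $j$.
By Proposition~\ref{prop:linear} and~\eqref{eq:band}, the $j$th band test ensures that $P_q(\pi)$ is $q$-eligible.
Hence $\pi$ is valid.

Conversely, let $\pi$ be valid, with linear pattern $(\sigma,\ell)$.
Put $v_j=\pi(\sigma_{a_j})$; then $\ell$ passes the segment tests.
Sort the indices $i\in[k-1]$ by nondecreasing $\ell_i$, breaking ties arbitrarily, and cut the sorted list into consecutive bands $I_1,\dots,I_g$ of size at most $w$, with $I_1$ nonempty.
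For $0<j<g$, let $h_j$ be the largest $\ell_i$ with $i\in I_1\cup\dots\cup I_j$.
Then $h_{j-1}\le\ell_i\le h_j$ for all $j$ and all $i\in I_j$.
By Proposition~\ref{prop:linear} and~\eqref{eq:band}, the partition examined for level $q$ is $P_q(\pi)$, which is $q$-eligible.
So $\ell$ also passes the band tests.
\end{proof}

\subsection{The Algorithm and Running Time}

\begin{algorithm}[tb]
\caption{Deep}\label{alg:deep}
\Input{WSP instance with nested CI constraints, integer $g\ge1$}
\Output{SAT or UNSAT}
\For{each frame $\Phi$}{
  Decide $\Gamma_\Phi$ by Theorem~\ref{thm:gaspers}\;
  \If{$\Gamma_\Phi$ is satisfiable}{\Return{SAT}\;}
}
\Return{UNSAT}\;
\end{algorithm}

Algorithm~\ref{alg:deep} is correct for every $g$ by Lemma~\ref{lem:frame}.
It remains to choose $g$.

\begin{theorem}\label{thm:deep}
WSP with nested CI constraints in $r$ levels can be solved
\begin{enumerate}
\item[(i)] for every fixed $\varepsilon>0$, in time $O^*(k!\,c^k\,r^{\varepsilon k})$, where $c$ depends only on $\varepsilon$;
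\item[(ii)] in time $O^*(2^{k\log k+O(k(\log k)^{2/3})})$, if $n$ and $r$ are bounded by a fixed polynomial in $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every variable of $\Gamma_\Phi$ lies in exactly two scopes, and every scope has size at most $w$.
Thus Theorem~\ref{thm:gaspers} applies with $L=2(k-1)\log(r+1)$ and $\beta=w\log(r+1)$.

(i) Let $\gamma$ be the constant for $\delta=\varepsilon/4$, and take $g=\lceil2\gamma/\varepsilon\rceil$.
Then
\[
 \gamma w+2\delta(k-1)\le\gamma(k/g+1)+\varepsilon k/2\le\varepsilon k+\gamma,
\]
so each $\Gamma_\Phi$ is decided in time $O^*((r+1)^{\varepsilon k+\gamma})=O^*((2r)^{\varepsilon k})$.
As $g$ is a constant, there are $O^*(k!\,g^k)$ frames.
We may take $c=2^\varepsilon g$.

(ii) We may assume that $k$ is large.
Take $g=\lceil2^{(\log k)^{2/3}}\rceil$.
Then $g=k^{o(1)}$, so $(n(r+1))^{g+1}=2^{o(k)}$ and there are $k!\,2^{O(k(\log k)^{2/3})}$ frames.
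Also $g\le k-1$, so $w\le2(k-1)/g$ and $L/\beta\ge g$.
Since $L=O(k\log k)$ and $\sqrt{\log g}\ge(\log k)^{1/3}$, each $\Gamma_\Phi$ is decided with $2^{O(k(\log k)^{2/3})}$ operations.
\end{proof}

\section{FPT Algorithm for Shallow Hierarchies}\label{sec:shallow}

Algorithm~\ref{alg:deep} lists $k!$ orderings, which exceeds $B_k$ by a factor of $(\Theta(\log k))^k$.
When $r$ is small, this is the main loss.
We now give a different algorithm, which makes no use of Theorem~\ref{thm:gaspers}.

Fix an integer $t$ with $1\le t<k$.
The partitions of a plan have at most $t$ blocks down to some level $q$, and more than $t$ blocks below it.
The upper levels have relatively few possibilities because they have few blocks, and the lower levels because they form a tail of small rank.
We avoid listing the combinations of the two.
Instead, we start from the eligible tails and convert them into descriptions of the upper levels, one block at a time.
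Converting a table one coordinate at a time is the idea of Yates's algorithm and its trimmed versions~\cite{Ya37,BjHuKaKo}, and a sweep through the users appears in~\cite{CoCrGaGuJo14}.
The difficulty here is that half-converted objects can be far more numerous than those at either end.
We deal with it by choosing where the sweep starts.

\subsection{Hybrid Patterns}

Fix $q\in\{0,\dots,r\}$ and a class $W_1$ of $\sim_q$.
List the classes of $\sim_q$ as $W_1,\dots,W_m$, in the order of $U$, starting at $W_1$ and wrapping around after the last user.
For $i\ne i'$, the value $d(u,u')$ is the same for all $u\in W_i$ and $u'\in W_{i'}$.
We denote it by $d(W_i,W_{i'})$; it lies in $\{0,\dots,q-1\}$.

\begin{definition}
A \emph{hybrid pattern} is a tuple
\[
 H=(T_1,\dots,T_j;\ e_1,\dots,e_{j-1};\ i;\ F),
\]
where $0\le j\le t$, the sets $T_1,\dots,T_j\subseteq S$ are nonempty and disjoint, each $e_h$ lies in $\{0,\dots,q-1\}$, $0\le i\le m$, and $F$ is a $q$-tail on $R=S\setminus(T_1\cup\dots\cup T_j)$.
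It is \emph{initial} if $j=i=0$ and the partition $P_p$ of $F$ is $p$-eligible for all $q<p\le r$.
It is \emph{complete} if $R=\emptyset$.
\end{definition}

The sets $T_h$ are the blocks of level $q$ placed so far, and $W_i$ is the class that received the last of them.
A \emph{move} from $H$, which requires $j<t$, chooses a nonempty union $T$ of components of $F$ and an index $i'$ with $i<i'\le m$, such that $F|_T$ has a realization in $W_{i'}$.
If $j=0$, we insist that $i'=1$.
The move appends $T_{j+1}=T$ and, if $j\ge1$, appends $e_j=d(W_i,W_{i'})$.
It then replaces $i$ by $i'$ and $F$ by $F|_{R\setminus T}$.
In particular, $F|_T$ is forgotten.

Let $H$ be complete and let $1\le p\le q$.
Let $Q_p(H)$ be the partition obtained from $\{T_1,\dots,T_j\}$ by merging $T_h$ with $T_{h+1}$ whenever $e_h\ge p$, and merging $T_j$ with $T_1$ if $i\ge1$ and the classes $W_i$ and $W_1$ lie in the same class of $\sim_p$.
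We call $H$ \emph{accepting} if $Q_p(H)$ is $p$-eligible for all $1\le p\le q$.

\begin{lemma}\label{lem:run}
Suppose that $b$ moves lead from an initial hybrid pattern with tail $(P_{q+1},\dots,P_{r+1})$ to a complete hybrid pattern $H$.
Let $\pi_h:T_h\to W_{i_h}$ be any realization for the $h$th move, and let $\pi=\pi_1\cup\dots\cup\pi_b$.
Then $\pi$ is valid if and only if $H$ is accepting.
\end{lemma}
\begin{proof}
The plan $\pi$ is authorized because every $\pi_h$ is.

Let $q<p\le r$.
The partitions $P_p(\pi)$ and $P_p$ agree on each $T_h$.
Steps in different sets $T_h$ are separated by $P_p(\pi)$, since the classes $W_{i_h}$ are distinct.
They are also separated by $P_p$, since each $T_h$ is a union of components.
Thus $P_p(\pi)=P_p$, which is $p$-eligible.

Now let $1\le p\le q$.
The rules defining $Q_p(H)$ only merge sets that $\pi$ sends into the same class of $\sim_p$.
Conversely, a class $Y$ of $\sim_p$ is an interval of $U$.
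So the indices $i$ with $W_i\subseteq Y$ form an interval of $[m]$, or the union of a prefix and a suffix of $[m]$.
As $1=i_1<\dots<i_b$, the same holds in $[b]$ for the indices $h$ with $W_{i_h}\subseteq Y$.
The rules therefore merge all the corresponding sets $T_h$.
Hence $P_p(\pi)=Q_p(H)$, and the lemma follows from Proposition~\ref{prop:elig}.
\end{proof}

\subsection{Light Patterns}

Define the \emph{weight} of a hybrid pattern to be
\[
 t^{|T_1|+\dots+|T_j|}\;r^{j}\;(kr)^{\rho(F)},
\]
and call the pattern \emph{light} if its weight is at most
\[
 M=\max\{t^kr^t,\ (kr)^{k-t-1}\}.
\]
We show that there are few light patterns, and that no others are needed.

\begin{lemma}\label{lem:count}
For fixed $q$ and $W_1$, there are at most $k(n+1)4^kM$ pairs $(H,T)$ in which $H$ is a light hybrid pattern and $T$ is a union of components of its tail.
They can be listed in time $O^*(4^kM)$.
\end{lemma}
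\begin{proof}
Choose $j$ and $i$, in at most $k(n+1)$ ways.
Then give each step one of four types: a member of $T_1\cup\dots\cup T_j$, a leader in $T$, a leader outside $T$, or a step of the tail that is not a leader.
These choices determine the weight, and we discard them if it exceeds $M$.
Suppose that $a$ steps have the first type and $\rho$ have the last.
There are at most $t^a$ choices for $T_1,\dots,T_j$ and at most $r^j$ for the values $e_h$.
By Lemma~\ref{lem:tails}, there are at most $(kr)^\rho$ choices for the tail, which then determines $T$.
The product of these three bounds is the weight.
\end{proof}

The next statement is a form of the classical cycle lemma~\cite{DvMo47}.

\begin{lemma}\label{lem:cycle}
Every sequence $x_1,\dots,x_b$ of reals has a cyclic shift all of whose prefix sums are at most $\max\{0,x_1+\dots+x_b\}$.
\end{lemma}
\begin{proof}
Let $\mu$ be the mean, and extend the sequence periodically.
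The prefix sums of the numbers $x_h-\mu$ are then periodic.
Start just after a position at which they are largest.
For $j\le b$, the next $j$ terms $x_h$ have sum at most $j\mu\le\max\{0,b\mu\}$.
\end{proof}

\begin{lemma}\label{lem:light}
If there is a valid plan, then for some $q$ and $W_1$ a sequence of moves leads from an initial to an accepting hybrid pattern, and all patterns in the sequence are light.
\end{lemma}
\begin{proof}
Let $\pi$ be valid.
Since $|P_0(\pi)|=1\le t<k=|P_{r+1}(\pi)|$, there is a $q\in\{0,\dots,r\}$ with $|P_q(\pi)|\le t<|P_{q+1}(\pi)|$.
Let $b=|P_q(\pi)|$ and $F=(P_{q+1}(\pi),\dots,P_{r+1}(\pi))$.
Each block $T$ of $P_q(\pi)$ is a union of components of $F$; put
\[
 x(T)=|T|\log t+\log r-\rho(F|_T)\log(kr).
\]
List these blocks in the order of the classes of $\sim_q$ into which $\pi$ sends them.
Let $T_1,\dots,T_b$ be the cyclic shift of this list that Lemma~\ref{lem:cycle} gives for the numbers $x(T)$, and let $W_1$ be the class containing $\pi(T_1)$.
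Then $\pi(T_h)\subseteq W_{i_h}$ for some indices $1=i_1<\dots<i_b$.

Start from the pattern with $j=i=0$ and tail $F$, which is initial because $\pi$ is valid.
Make the moves $(T_h,i_h)$ for $h=1,\dots,b$; the restrictions $\pi|_{T_h}$ are the required realizations.
By Lemma~\ref{lem:run}, the last pattern is accepting.

The first pattern has weight $(kr)^{\rho(F)}\le(kr)^{k-t-1}$, and the last has weight $t^kr^b\le t^kr^t$.
The $h$th move adds $x(T_h)$ to the logarithm of the weight.
By the choice of the shift, no weight in the sequence exceeds the larger of the first and the last.
\end{proof}

\subsection{The Algorithm and Running Time}

\begin{algorithm}[tb]
\caption{Shallow}\label{alg:shallow}
\Input{WSP instance with nested CI constraints, integer $t$ with $1\le t<k$}
\Output{SAT or UNSAT}
\For{each $q\in\{0,\dots,r\}$ and each class $W_1$ of $\sim_q$}{
  Let $\mathcal H_0$ be the set of light initial hybrid patterns\;
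  \For{$j=1,\dots,t$}{
    Let $\mathcal H_j$ be the set of light patterns reached by one move from $\mathcal H_{j-1}$\;
    \If{$\mathcal H_j$ contains an accepting pattern}{\Return{SAT}\;}
  }
}
\Return{UNSAT}\;
\end{algorithm}

Algorithm~\ref{alg:shallow} tries all choices of $q$ and $W_1$, and for each of them searches the light patterns.

\begin{theorem}\label{thm:shallow}
For every integer $t$ with $1\le t<k$, WSP with nested CI constraints in $r$ levels can be solved in time
\[
 O^*\bigl(4^k\max\{t^kr^t,\ (kr)^{k-t-1}\}\bigr),
\]
where the hidden polynomial does not depend on $t$.
\end{theorem}
\begin{proof}
If Algorithm~\ref{alg:shallow} returns SAT, then there is a valid plan by Lemma~\ref{lem:run}.
The converse is Lemma~\ref{lem:light}.
The outer loop is executed at most $(r+1)n$ times.
By Lemma~\ref{lem:count}, each execution lists $O^*(4^kM)$ candidates for $\mathcal H_0$ and examines $O^*(4^kM)$ candidate moves $(H,T,i')$.
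By Proposition~\ref{prop:elig} and Lemma~\ref{lem:matching}, it takes polynomial time to test whether a pattern is initial or accepting and whether a move is allowed.
Duplicates are removed by sorting, which costs a further polynomial factor.
\end{proof}

\begin{corollary}\label{cor:shallow}
WSP with nested CI constraints in $r$ levels can be solved
\begin{enumerate}
\item[(i)] in time $O^*((2k\sqrt r)^k)$;
\item[(ii)] in time $O^*(B_k(c\log\log k)^k)$ if $r\le(\log k)^a$ for a fixed $a>0$, where $c$ depends only on $a$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $t=\lfloor k/2\rfloor$.
Then $t^kr^t\le(k/2)^kr^{k/2}$.
As $k\ge4$, we also have $(kr)^{k-t-1}\le(kr)^{k/2}\le(k/2)^kr^{k/2}$.

(ii) By~(i), we may assume that $k$ is large in terms of $a$.
Take
\[
 t=\Bigl\lceil\frac{(a+1)k\log\log k}{\log k}\Bigr\rceil<k .
\]
Then $k^t\ge(\log k)^{(a+1)k}$, so $(kr)^{k-t-1}\le k^{k-t}r^k\le(k/\log k)^k$.
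Moreover $t\log r=o(k)$, so $t^kr^t=(O(k\log\log k/\log k))^k$.
The claim follows from~\eqref{eq:bell}.
\end{proof}

Since $2\sqrt r<r+1$ for $r\ge2$, part~(i) already improves the bound of~\cite{CI} for every nontrivial hierarchy.

\subsection{Two Levels}

For $r=2$, the order of the placed blocks need not be stored.
A hybrid pattern is then little more than a partition of $S$, and this gives a sharper bound.

\begin{theorem}\label{thm:two}
WSP with UI constraints and constraints that are CI for one equivalence relation can be solved in time $O^*(B_k2^{O(k/\log k)})$.
\end{theorem}
\begin{proof}
A \emph{state} is a partition of $S$ in which some blocks are \emph{marked}, and at most one marked block is \emph{current}.
Start with all $2$-eligible partitions, with no block marked.
Process the users $u=1,\dots,n$ in order, maintaining the set of reachable states.
When $u$ is the first user of a class of $\sim_1$, the current block, if any, ceases to be current but stays marked.
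The user $u$ then either is skipped or takes one unmarked block $X\subseteq A(u)$.
In the latter case, $X$ is merged into the current block, or becomes marked and current if there is no current block.
At the end, accept if some reachable state has all blocks marked and is a $1$-eligible partition.

The sequences of choices that take every block of a starting partition $P$ correspond to the authorized plans $\pi$ with $P_2(\pi)=P$.
The final partition of such a sequence is $P_1(\pi)$, because two blocks are merged exactly when their users lie in the same class of $\sim_1$.
So the algorithm is correct by Proposition~\ref{prop:elig}.

Its running time is $O^*(\sum_P2^{|P|})$, where $P$ ranges over the partitions of $S$.
Partitions with at most $16k/\log k$ blocks contribute at most $2^{16k/\log k}B_k$ to the sum.
Now let $j=\lambda k/\log k$ be an integer with $j\le k$ and $\lambda>16$.
Then $j\ge\sqrt k$, so $j^j\ge2^{\lambda k/2}$.
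There are at most $\binom kj j^{k-j}$ partitions with $j$ blocks.
By~\eqref{eq:bell}, they contribute at most
\[
 4^kj^{k-j}\le\bigl(8\lambda2^{-\lambda/2}\bigr)^k\Bigl(\frac{k}{2\log k}\Bigr)^k\le kB_k .
\]
Thus the sum is at most $(2^{16k/\log k}+k^2)B_k$.
\end{proof}

\section{Arbitrary Hierarchies}\label{sec:main}

Our main result follows by choosing between the two algorithms.

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$ there is a constant $c$ such that WSP with $k$ steps and nested CI constraints in $r$ levels, each checkable in polynomial time, can be solved in time
\[
 O^*\bigl(B_k\,(c\log\log k)^k\,r^{\varepsilon k}\bigr),
\]
and hence in time $O^*(k!\,r^{\varepsilon k})$.
The hidden polynomial depends on $\varepsilon$.
\end{theorem}
\begin{proof}
If $r\le(\log k)^{2/\varepsilon}$, apply Corollary~\ref{cor:shallow}(ii).
Otherwise $\log k<r^{\varepsilon/2}$, and~\eqref{eq:bell} gives
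\[
 k!\le k^k\le kB_k(2\log k)^k\le kB_k2^kr^{\varepsilon k/2}.
\]
Theorem~\ref{thm:deep}(i), applied with $\varepsilon/2$, then gives time $O^*(B_k2^{O(k)}r^{\varepsilon k})$.
For the second bound, \eqref{eq:bell} and $k!\ge(k/e)^k$ show that $B_k(c\log\log k)^k=O(k!)$.
\end{proof}

This bound could not have been obtained by counting nested partitions more carefully.
Let $r\ge2$, $t_1=\lceil k/\log k\rceil$ and $t_2=\lceil k/\log\log k\rceil$, and build $0$-tails on $S$ from records as in Lemma~\ref{lem:tails}.
Make the first $t_1$ steps leaders.
Give each of the next $t_2-t_1$ steps a record $(1,s')$ with $s'$ a leader, and give each remaining step a record $(p,s')$ with $2\le p\le r$ and $s'$ among the first $t_2$ steps.
Different choices give different nested partitions, so their number is at least
\[
 t_1^{\,t_2-t_1}\bigl((r-1)t_2\bigr)^{k-t_2}
 =\bigl(\Omega(k/\log\log k)\bigr)^k\,(r-1)^{k-o(k)} .
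\]

\section{Lower Bounds}\label{sec:lower}

We consider the factors $B_k$ and $r^{\varepsilon k}$ separately.
The first is accounted for by a standard adversary argument.

\begin{proposition}\label{prop:oracle}
For all $k$ and $r$, a deterministic algorithm that accesses constraints only by testing whether a plan satisfies them needs at least $B_k$ such tests in the worst case.
\end{proposition}
\begin{proof}
Take $k$ users, each authorized for all steps, and let every $\sim_q$ be equality.
Run the algorithm with a single constraint that has scope $S$ and rejects every plan.
If it makes fewer than $B_k$ tests, then some partition $P$ differs from $P_r(\pi)$ for every tested plan $\pi$.
The UI constraint that accepts exactly the plans with $P_r(\pi)=P$ gives the same answers, but makes the instance satisfiable.
\end{proof}

The second lower bound uses explicit constraints.
Since ETH is no longer available, we assume $\mathrm{FPT}\ne\mathrm{W[1]}$.
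Deriving running-time bounds from this assumption by rescaling the parameter goes back to Cai and Juedes~\cite{CaJu03}; see also Molter~\cite{Mo26}.
A function $h$ is \emph{effectively $o(k)$} if there is a computable function $\tau$ from positive integers to positive integers such that $h(k)\le k/j$ whenever $k\ge\tau(j)$.

\begin{theorem}\label{thm:lower}
WSP with nested CI constraints is $\mathrm{W[1]}$-hard when parameterized by $k$ alone.
Unless $\mathrm{FPT}=\mathrm{W[1]}$, it cannot be solved in time $f(k)\,r^{h(k)}N^{O(1)}$ with $f$ computable and $h$ effectively $o(k)$.
Both statements hold even if every scope has at most four steps and every user is authorized for only one step.
\end{theorem}
\begin{proof}
In {\sc Multicoloured Clique}, we are given a graph on $\nu$ vertices, properly coloured with colours from $[\kappa]$, and we ask for a clique with one vertex of each colour.
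This problem is W[1]-hard with parameter $\kappa$~\cite{FeHeRoVi09}.
We may assume that $\kappa\ge3$ and that every two colours are joined by an edge.
Let $m\ge1$ be an integer, let $D=\lceil\nu^{1/m}\rceil$, and give each vertex $x$ a distinct name $(x_1,\dots,x_m)\in[D]^m$.
We construct a workflow with $r=D+1$ levels.

\emph{Steps.}
For each unordered pair of distinct colours $a,b$ there is a step $z_{ab}=z_{ba}$.
For each ordered pair $(a,b)$ of distinct colours and each $i\in[m]$ there is a step $s_{a,b,i}$.
Thus $k=\binom\kappa2(2m+1)$, and $m\le k\le2\kappa^2m$.

\emph{Users.}
Let $e=xy$ be an edge, where $x$ has colour $a$ and $y$ has colour $b$.
There is a user $u_e$, authorized only for $z_{ab}$.
For each $i\in[m]$ there are users $u_{e,x,i}$ and $u_{e,y,i}$, authorized only for $s_{a,b,i}$ and $s_{b,a,i}$, respectively.

\emph{Hierarchy.}
For $q\in[r]$, the relation $\sim_q$ has the class
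\[
 \{u_e\}\cup\{u_{e,x,i}: x\in e,\ i\in[m],\ x_i\ge q\}
\]
for each edge $e$, and its other classes are singletons.
These relations are nested and $\sim_r$ is equality.
Each class of $\sim_1$ consists of all the users of one edge.

\emph{Constraints.}
For all $a\ne b$ and $i\in[m]$, we require $\pi(z_{ab})\sim_1\pi(s_{a,b,i})$.
For all distinct $a,b,b'$, all $i\in[m]$ and all $q\in[r]$, we require
\begin{equation}\label{eq:iff}
 \pi(z_{ab})\sim_q\pi(s_{a,b,i})\iff\pi(z_{ab'})\sim_q\pi(s_{a,b',i}).
\end{equation}
These constraints are CI for $\sim_1$ and $\sim_q$, respectively.
The construction takes time polynomial in $\nu$ and $m$.

The authorized plans satisfying the constraints of the first kind correspond to the choices of one edge $e_{ab}$ between each two colours.
Such a plan sends $z_{ab}$ to $u_{e_{ab}}$ and $s_{a,b,i}$ to $u_{e_{ab},x,i}$, where $x$ is the end of $e_{ab}$ of colour $a$.
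The left side of~\eqref{eq:iff} then holds exactly when $q\le x_i$.
So the constraints~\eqref{eq:iff} say that the ends of colour $a$ of $e_{ab}$ and $e_{ab'}$ have the same name.
Hence a valid plan exists if and only if there is a multicoloured clique.
Taking $m=1$ proves W[1]-hardness.

Now suppose that there is an algorithm with the stated running time, and take $m=\tau(2\kappa^2)$.
Then $k$ is a computable function of $\kappa$, and $k\ge m$ implies $h(k)\le k/(2\kappa^2)\le m$.
Since $r\le3\nu^{1/m}$, we obtain $r^{h(k)}\le3^m\nu$.
The algorithm therefore solves {\sc Multicoloured Clique} in FPT time.
\end{proof}

The reduction also explains why the polynomial in Theorem~\ref{thm:main} depends on $\varepsilon$.
Suppose its degree were bounded independently of $\varepsilon$.
Taking $m=1$ and $\varepsilon=1/k$, we would obtain a single constant $c'$ such that {\sc Multicoloured Clique} can be solved in time $O(\nu^{c'})$ for every fixed $\kappa$.

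\section{Conclusion}\label{sec:con}

We have reduced the factor $(r+1)^k$ in the running time for nested CI constraints to $r^{\varepsilon k}$, for every fixed $\varepsilon>0$, and shown that an effectively sublinear exponent would imply $\mathrm{FPT}=\mathrm{W[1]}$.
At the same time, we have reduced the factor $k^k$ to within $(c\log\log k)^k$ of the black-box lower bound $B_k$.
For two levels the remaining gap is $2^{O(k/\log k)}$.
We do not know whether time $O^*(B_k2^{O(k)})$ is possible for three levels.

These are worst-case results, and we have not implemented the algorithms.
The constants in Theorem~\ref{thm:gaspers} are very large, and the algorithms of Section~\ref{sec:shallow} use exponential space, whereas the backtracking algorithm of~\cite{CI} does not.
It would be interesting to achieve the bound of Theorem~\ref{thm:two} in polynomial space.

\end{document}
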